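# The Worst-Case Gap of One-Constraint Lower Bounds for Root Optimization of a Polynomial Family

Claude

*Autonomous unpublished manuscript*

## Abstract

The root radius of a monic polynomial of degree $n$ can be minimized explicitly under one affine constraint on its coefficients. Under $\kappa\ge2$ constraints, every linear combination of the constraints therefore gives a computable lower bound. We determine how far the best of these bounds can fall below the optimal value. With real coefficients, the worst ratio is exactly $\cot(\pi/2n)$. With complex coefficients, it has order $n/\log n$ for every fixed $\kappa\ge 2$, and order $n$ when $\kappa\ge n/2$. The upper bound for fixed $\kappa$ rests on a polynomial estimate for zero-free functions in subspaces of finite codimension. For the root abscissa, the gap is unbounded at every sufficiently large fixed degree.

## I. INTRODUCTION

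Many problems of fixed-order controller design ask for the most stable member of an affine family of monic polynomials. Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12] solved this problem explicitly for families defined by one constraint. For several constraints, they proposed computing lower bounds by applying their solution to random linear combinations of the constraints. They cautioned that these bounds need not be close to the upper bounds found by local optimization [BGMO12, Section V].

In this paper, we determine how much their method can deliver. We allow the *best* linear combination, so our examples apply to every sampling rule. For comparison, the classical inequalities $|a_j|\le\binom nj\rho^j$ between the coefficients and the root radius $\rho$ already locate the optimal radius within a factor $1/(2^{1/n}-1)\approx1.44n$ (see [Mar66]). In the worst case, one-constraint bounds improve on this by only a constant factor over $\mathbb R$. Over $\mathbb C$, with a fixed number of constraints, they improve on it by a factor of order $\log n$.

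As a specific example, consider complex polynomials $z^n+a_1z^{n-1}+\dots+a_n$, with $a_0=1$, subject to
$$\sum_{j\text{ odd}}a_j=0,\qquad \sum_{j\text{ even}}(n-2j)\,a_j=0. \tag{1}$$
None of them is Schur stable. Yet every linear combination of the two constraints is satisfied by a polynomial with root radius at most $(1+o(1))(\log n)/2n$.

Theorem 2 gives the exact worst case for real coefficients. Theorem 4, the main result, shows that in the complex case (1) is extremal up to a factor depending only on the number of constraints. Its proof uses Theorem 6: if the functions in a subspace of finite codimension stay $\epsilon$ away from having a common zero on a suitable disk, then one of them has no zeros on a smaller disk, and the logarithm of its modulus is polynomially bounded there in $1/\epsilon$. Theorem 7 treats the abscissa.

Earlier work on several constraints concerns the structure of solutions. Eaton, Grundel, Gürbüzbalaban and Overton [EGGO17] bounded the number of inactive roots of a minimizer. Debus, Riener and Schabert [DRS24] found stable polynomials with few distinct roots. Nikolov, Pflug and Zwonek [NPZ08] showed that the set of complex Schur stable polynomials is linearly convex, but not $\mathbb C$-convex for $n\ge3$. The gap studied here is a surrogate duality gap in the sense of [Glo68]. We are not aware of an earlier estimate for it.

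Theorem 6 is related to the theorem of Gleason, Kahane and Żelazko [Gle67], [KZ68], which says that a hyperplane of noninvertible elements in a commutative unital complex Banach algebra is a maximal ideal. Jarosz [Jar85] and Garimella and Rao [GR87] extended it to finite codimension in algebras of continuous and differentiable functions. Those results are qualitative and are not used here. The factor $\log n$ depends on having a polynomial estimate.

Sections II and III treat discrete and continuous time. Examples follow in Section IV and remarks in Section V. Theorem 6 is proved in the Appendix.

## II. DISCRETE-TIME STABILITY

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\rho(p)$ be the largest modulus of a root of $p$. To a monic polynomial $p(z)=\sum_{j=0}^n a_jz^{n-j}$ with roots $z_k$ we associate its reversal
$$f(w)=\sum_{j=0}^na_jw^j=\prod_{k=1}^n(1-z_kw).$$
An affine constraint on $p$ is an equation $L(f)=0$, where $L(f)=\sum_{j=0}^nB_ja_j$ and $B_j\in\mathbb F$.

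Let $V\neq\{0\}$ be an $\mathbb F$-linear space of such functionals. Let $P(V)$ be the set of monic polynomials of degree $n$ over $\mathbb F$ satisfying all of them, and assume that it is nonempty. Define
$$\rho^*(V)=\min_{p\in P(V)}\rho(p),\qquad \rho_1(V)=\sup_{0\ne L\in V}\rho^*(\mathbb FL).$$
Then $\rho_1(V)\le\rho^*(V)$, and each vanishes exactly when $z^n\in P(V)$. The worst-case gap is
$$\Gamma_{\mathbb F}(n,\kappa)=\sup\left\{\frac{\rho^*(V)}{\rho_1(V)}\ \middle|\ \dim V\le\kappa,\ \rho^*(V)>0\right\}.$$

We begin with a convexity observation, in the spirit of Chen's treatment of one constraint [Che79].

*Lemma 1:* The family $P(V)$ contains a convex combination of monic polynomials over $\mathbb F$ with root radius at most $\rho_1(V)$.

*Proof:* Otherwise the affine set $P(V)$ is disjoint from the compact convex hull $\mathcal C$ of these polynomials. The real part of some $\mathbb F$-affine function of $(a_1,\dots,a_n)$ then strictly separates the two sets. This function must be constant on $P(V)$. Subtracting the constant gives a nonzero $L\in V$ that vanishes nowhere on $\mathcal C$. Hence $\rho^*(\mathbb FL)>\rho_1(V)$, a contradiction. ■

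*Theorem 2:* For all $n\ge2$ and $\kappa\ge2$,
$$\Gamma_{\mathbb R}(n,\kappa)=\cot\frac{\pi}{2n}.$$

*Proof:* Put $r=\rho_1(V)$. The convex hull of the real monic polynomials with root radius at most $r$ is the simplex with vertices $(z-r)^{n-k}(z+r)^k$, $0\le k\le n$ ([FM78]; see also [BGMO12, Theorem 4]). By Lemma 1, $P(V)$ contains a polynomial
$$p(z)=(z-r)^n\sum_{k=0}^nc_k\zeta^k,\qquad \zeta=\frac{z+r}{z-r},\quad c_k\ge0,\quad\sum c_k=1 .$$
If $|z|>r\cot(\pi/2n)$, then $|\arg\zeta|\le2\arctan(r/|z|)<\pi/n$. The numbers $1,\zeta,\dots,\zeta^n$ then lie in an open half-plane bounded by a line through the origin, so $p(z)\ne0$. This proves the upper bound.

For the lower bound, let $z_0=i\cot(\pi/2n)$ and impose the two real constraints expressed by $p(z_0)=0$. Then $\rho^*(V)=|z_0|$. Since $(z_0+1)/(z_0-1)=e^{-i\pi/n}$, the polynomials $(z+1)^n$ and $(z-1)^n$ take opposite values at $z_0$. By the intermediate value theorem, every real combination of the constraints is satisfied by $(z-\gamma)^n$ for some $\gamma\in[-1,1]$. Thus $\rho_1(V)\le1$. ■

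This example exploits the fact that one real constraint cannot prescribe a nonreal root. One complex constraint can, and the complex answer is different. We use the following solution of the one-constraint problem, which is a form of Grace's apolarity theorem.

*Theorem 3:* ([BGMO12, Theorem 6]) Let $\mathbb F=\mathbb C$, and suppose that $B_1,\dots,B_n$ are not all zero. Then $\rho^*(\mathbb CL)$ is the smallest modulus of a root of
$$h_L(z)=L\big((1+zw)^n\big)=\sum_{j=0}^nB_j\binom njz^j .$$

*Theorem 4:* For all $n$ and $\kappa$, we have $\Gamma_{\mathbb C}(n,\kappa)\le1/\sin(\pi/2n)$. For every fixed $\kappa\ge2$ and all sufficiently large $n$,
$$(2-o(1))\frac n{\log n}\ \le\ \Gamma_{\mathbb C}(n,\kappa)\ \le\ 64K\frac n{\log n}, \tag{2}$$
where
$$K=\kappa(D+1)(2D+8),\qquad D=\kappa(\kappa^2+\kappa+1). \tag{3}$$

The lower bound comes from the example in the Introduction.

*Proposition 5:* Let $V$ be the complex span of the constraints (1). Then $\rho^*(V)=1$ for $n\ge4$, and $\rho_1(V)=(1+o(1))(\log n)/2n$.

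*Proof:* In terms of the reversal, the constraints are
$$f(1)=f(-1),\qquad\sum_{w=\pm1}\big(nf(w)-2wf'(w)\big)=0 .$$
They hold for $f=(1-w^2)^2$, so $\rho^*(V)\le1$. If they held with $\rho(p)<1$, division by $f(1)=f(-1)\neq0$ would give
$$\sum_{w=\pm1}\sum_{k=1}^n\frac{1+z_kw}{1-z_kw}=0 .$$
Every term has positive real part, so this is impossible. Hence $\rho^*(V)=1$.

Put $N=n-1$ and
$$h_1(z)=(1+z)^N+z(1-z)^N,\qquad h_2(z)=h_1(-z).$$
The polynomials $h_L$ of the two constraints (1) are $(h_1-h_2)/2$ and $n(h_1+h_2)/2$. By Theorem 3, we must locate a root of each nonzero combination of $h_1$ and $h_2$. Using the symmetry $z\mapsto-z$ and conjugation, it suffices to treat $h_1+\beta h_2$ with $|\beta|\le1$ and $\operatorname{Im}\beta\ge0$. Near the origin, its roots are the solutions of
$$\left(\frac{1+z}{1-z}\right)^N=-\frac{\beta+z}{1-\beta z}. \tag{4}$$

Let $r=(\log N+8)/2N$. On the compact convex set $\Omega=\{z \mid |z|\le r,\ \operatorname{Im}z\ge1/N\}$ define
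$$\zeta(z)=\frac{\operatorname{Log}(\beta+z)+\pi i-\operatorname{Log}(1-\beta z)}{2N}.$$
For large $N$, the point $\beta+z$ lies in the upper half-plane and $1/N\le|\beta+z|\le2$. Uniformly in $\beta$ and $z$,
$$|\zeta|\le\frac{\log N+2\pi+o(1)}{2N},\qquad\operatorname{Im}\zeta\ge\frac{\pi-o(1)}{2N},\qquad\tanh\zeta=\zeta+o(1/N).$$
So $z\mapsto\tanh\zeta(z)$ maps $\Omega$ into itself. By Brouwer's theorem it has a fixed point, which solves (4). Thus $\rho_1(V)\le r$.

Conversely, a root of $h_1$ with $|z|\le r$ satisfies
$$r\ge|z|=\left|\frac{1+z}{1-z}\right|^N\ge e^{-(2+o(1))N|z|}.$$
Therefore $|z|\ge(1-o(1))(\log n)/2n$. ■

For the upper bound we leave the setting of fixed degree. Let $H$ be the Hardy space of power series $\sum F_jw^j$ with $\sum|F_j|^2<\infty$, and let $H^*$ be its dual. The proof of the next theorem is deferred to the Appendix.

*Theorem 6:* Let $V\subset H^*$ have dimension $\kappa\geq1$, let $M\subset H$ be its common kernel, and let $0<\epsilon\le1/2$. Suppose that for every $b$ with $|b|\le5/2$, the space $M$ contains a polynomial $g$ such that
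$$\max_{|w|\le3}|g(w)|\le1,\qquad|g(b)|\ge\epsilon. \tag{5}$$
Then $M$ contains a function $F$ with no zeros in $|w|\le1/2$ and
$$\big|\log|F(w)|\big|\le C_\kappa\,\epsilon^{-K}\qquad(|w|\le1/2).$$
Here $K$ is given by (3), and $C_\kappa$ depends only on $\kappa$.

We can now prove Theorem 4.

*Proof:* Suppose that $\rho(p)\le r$ and $|z|>r/\sin(\pi/2n)$. Each factor of $p(z)/z^n=\prod(1-z_k/z)$ has argument less than $\pi/2n$ in absolute value, so the product has positive real part. This property survives convex combinations, and Lemma 1 gives the first assertion. The lower bound in (2) follows from Proposition 5.

For the upper bound in (2), we may assume that $\dim V=\kappa$, since $K$ increases with $\kappa$. Rescaling $z$ does not change $\rho^*/\rho_1$, so we may also assume that
$$\rho_1(V)=\frac Tn,\qquad T=\frac{\log n}{16K}.$$
Extend each $L\in V$ to $H$ by setting $L(w^j)=0$ for $j>n$.

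We first verify (5) with $\epsilon=e^{-8T}$. Give the polynomials of degree at most $n$ the maximum norm on $|w|\le3$. Let $\mathrm{ev}_b$ denote evaluation at $b$, where $|b|\le5/2$. By the Hahn–Banach theorem, the norm of $\mathrm{ev}_b$ on the common kernel of $V$ in this space is $\min_{L\in V}\|\mathrm{ev}_b-L\|$. By Theorem 3, each $L\in V$ annihilates $E(w)=(1+tw/n)^n$ for some $|t|\le T$. Hence, for large $n$,
$$\|\mathrm{ev}_b-L\|\ge\frac{|E(b)|}{\|E\|}\ge\frac{(1-5T/2n)^n}{e^{3T}}\ge e^{-8T}.$$

Theorem 6 now gives $F\in M$ with $e^{-S}\le|F|\le e^S$ on $|w|\le1/2$, where $S=C_\kappa e^{8KT}=C_\kappa\sqrt n$. Let $f$ be the Taylor polynomial of $F$ of degree $n$. It satisfies the constraints exactly. By Cauchy's estimates, for large $n$,
$$|F-f|\le e^S2^{-n}<e^{-S}\qquad(|w|\le1/4).$$
So $f$ has no zeros in $|w|\le1/4$, and $f/f(0)$ is the reversal of some $p\in P(V)$ with $\rho(p)<4$. Consequently $\rho^*(V)/\rho_1(V)\le4n/T=64Kn/\log n$. ■

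## III. CONTINUOUS-TIME STABILITY

Let $\alpha(p)$ be the largest real part of a root of $p$, and put
$$\alpha^*(V)=\inf_{p\in P(V)}\alpha(p),\qquad\alpha_1(V)=\sup_{0\ne L\in V}\alpha^*(\mathbb FL).$$
Translations of $z$ shift both quantities, so here it is natural to compare them by their difference.

*Theorem 7:* Let $n\ge3$ if $\mathbb F=\mathbb R$, and let $n$ be sufficiently large if $\mathbb F=\mathbb C$. For every $\sigma>0$ there is a space $V$ of dimension two with $\alpha^*(V)\ge0$ and $\alpha_1(V)\le-\sigma$.

*Proof:* By rescaling $z$, it suffices to obtain $\alpha^*(V)\ge0>\alpha_1(V)$.

In the real case impose $p(i)=0$, so that $\alpha^*(V)\ge0$. As $x$ ranges over $[\cot(\pi/n),\infty)$, the angle $n\arg(x+i)$ ranges over $(0,\pi]$. Every real combination of the constraints is therefore satisfied by some $(z+x)^n$ with $x\ge\cot(\pi/n)>0$.

In the complex case impose
$$a_n=1,\qquad a_1+a_{n-1}=0 .$$
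If $\alpha(p)<0$, then $a_1=-\sum z_k$ and $a_{n-1}/a_n=-\sum1/z_k$ have positive real parts, so $p$ is infeasible. Hence $\alpha^*(V)\ge0$.

On $(z+x)^n$, the two constraint functionals take the values $x^n-1$ and $n(x+x^{n-1})$. Substitute $x=(1+y)/(1-y)$ and multiply by $(1-y)^n$. The values become $(h_1-h_2)(y)$ and $n(h_1+h_2)(y)$. By the proof of Proposition 5, every combination of the constraints is satisfied for some $x=1+O((\log n)/n)$. Thus $\alpha_1(V)\le-1+o(1)$. ■

## IV. EXAMPLES

**Example 1.** The constant in the upper bound (2) must depend on $\kappa$. Over $\mathbb C$, consider the $\lceil n/2\rceil$ constraints
$$1+a_1=0,\qquad a_j=0\quad(j\ge3\text{ odd}).$$
Landau's theorem [Tit39, Chapter VIII] states that if $G$ is holomorphic on $|w|<R$ and omits $0$ and $1$, then $R|G'(0)|$ is bounded in terms of $G(0)$ alone.

Suppose that a feasible reversal $f$ has no zeros in $|w|<R$. Let $G(w)=-\sqrt{f(w)/f(-w)}$, with $G(0)=-1$. Then $G'(0)=1$. Since $f(w)-f(-w)=-2w$, the function $G$ omits both $0$ and $1$. So $R$ is bounded, and $\rho^*(V)\ge c$ for an absolute constant $c>0$.

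For nonzero $L\in V$, either $h_L(0)=0$, or $G(w)=h_L(w/n)/(2h_L(0))$ satisfies
$$G(0)=G'(0)=\tfrac12,\qquad G(w)+G(-w)=1.$$
On any disk about the origin where this function omits $0$, it also omits $1$. Hence $\rho_1(V)\le C/n$ for an absolute constant $C$. Together with Theorem 4, this shows that $\Gamma_{\mathbb C}(n,\kappa)$ has order $n$ whenever $\kappa\ge n/2$.

**Example 2.** A power of $1/\epsilon$ is unavoidable in Theorem 6. Let $b=1/4$, and define $M$ by
$$F(b)=\epsilon F'(-b),\qquad F(-b)=-\epsilon F'(b).$$
This space contains the cubic $g$ with $g(b)=\epsilon$, $g'(b)=g(-b)=0$ and $g'(-b)=1$. It also contains $g(-w)$ and $(w^2-b^2)^2$. Since $g(w)=\epsilon+O(|w-b|^2)$, these three polynomials give (5) with a constant multiple of $\epsilon$.

On the other hand, every $F\in M$ without zeros in $|w|\le1/2$ has $|F'/F|\ge1/\epsilon$ at $b$ or at $-b$. The gradient estimate for harmonic functions gives $\max_{|w|\le1/2}\big|\log|F|\big|\ge c/\epsilon$.

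**Example 3.** Consider static output feedback for a real controllable single-input system of order $n$ with $n-2$ independent outputs. The closed-loop characteristic polynomials form an affine family of codimension two. The hyperplanes containing it correspond to the ways of adding one independent output. By Theorem 2, there are systems for which *every* such additional output divides the optimal spectral radius by at least $\cot(\pi/2n)$. When the optimal radius is positive, no larger factor can hold for all additional outputs.

## V. CONCLUDING REMARKS

Theorems 2 and 4 show that, in the worst case, the explicit solution of [BGMO12] loses nearly a factor $n$ as soon as a second constraint is added. In the complex case we have determined the order of the gap for fixed $\kappa$, but not the constant: $K=O(\kappa^7)$ has not been optimized. We do not know whether (1) is asymptotically extremal for $\kappa=2$, or how many constraints are needed for a gap of order $n$.

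## APPENDIX

## PROOF OF THEOREM 6

The idea is to multiply $V$ by an exponential so that it nearly annihilates all multiples of a polynomial $R$ of bounded degree. We preserve the absence of common zeros, and we arrange that the near annihilation persists under further large multipliers. The problem can then be solved by taking a logarithm modulo $R$.

We begin with some notation. The letters $c,C$ denote positive constants depending only on $\kappa$, and $\|\cdot\|_\infty$ is the supremum norm on the unit disk. The space $H^*$ is a Hilbert space, with $\|\nu\|^2=\sum_j|\nu(w^j)|^2$. For a bounded holomorphic function $g$, define $(g\nu)(F)=\nu(gF)$. These multiplication operators commute, and $\|g\nu\|\le\|g\|_\infty\|\nu\|$.

For a polynomial $v$ and a finite-dimensional space $W\subset H^*$, let
$$\delta(v,W)=\max\{\operatorname{dist}(v\nu,W)\mid\nu\in W,\ \|\nu\|=1\}.$$
Commutativity gives
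$$\delta(v,e^QW)\le e^{2\|Q\|_\infty}\,\delta(v,W). \tag{6}$$
Put $d=\kappa^2+\kappa+1$, so that $D=\kappa d$. Let $\mathcal E$ be the span of $w,\dots,w^d$, with the Euclidean coefficient norm $|\cdot|$. For $A\ge1$, let $\mathcal B_A$ be the set of polynomials $Q$ with $\deg Q<D$ and $\|Q\|_\infty\le A$.

The first lemma replaces hypothesis (5) by finitely many polynomials.

*Lemma 8:* There are polynomials $g_0,\dots,g_\kappa\in M$, bounded by $1$ on $|w|\le3$, such that
$$\max_k|g_k(w)|\ge\epsilon_1:=c\,\epsilon^\kappa\qquad(|w|\le2).$$

*Proof:* Since $M$ has codimension $\kappa$, it contains a nonzero polynomial $g_0$ of degree at most $\kappa$. Normalize its maximum on $|w|\le3$ to be $1$, and factor it as
$$g_0(w)=\gamma\prod_{|b|\le5/2}(w-b)\prod_{|b|>5/2}(1-w/b).$$
Then $|\gamma|\ge c$. For each root $b$ in the first product, take a polynomial satisfying (5). By Cauchy's estimate, its modulus is at least $\epsilon/2$ within distance $\epsilon/8$ of $b$. At all remaining points of $|w|\le2$, we have $|g_0|\ge c\epsilon^\kappa$. Complete the list with zero polynomials if necessary. ■

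The next lemma is the main step.

*Lemma 9:* Let $A\ge1$ and $0<\eta\le1$. There are $u,v\in\mathcal E$ with $|v|=1$ and $|u|\le CA^{2D}\eta^{-2}$ such that $W=e^uV$ has the following properties:

(a) every $\nu\in W$ annihilates $g_0,\dots,g_\kappa$;

(b) $\delta(v,e^QW)\le\eta$ for every $Q\in\mathcal B_A$.

*Proof:* Let $X$ be the set of $u\in\mathcal E$ satisfying (a). It is closed, contains $0$, and is defined by $\kappa(\kappa+1)=d-1$ holomorphic equations. It therefore has positive dimension at each of its points, and through each point passes a nonconstant holomorphic disk contained in $X$ [Chi89].

Choose a set $\mathcal Q\subset\mathcal B_A$ of $J\le CA^{2D}$ polynomials such that every element of $\mathcal B_A$ is within distance $1$ of $\mathcal Q$ in $\|\cdot\|_\infty$. Fix a basis $\lambda_1,\dots,\lambda_\kappa$ of $V$, and let $G(Q)$ be the Gram matrix of $e^Q\lambda_1,\dots,e^Q\lambda_\kappa$. With $\theta=e^{-2}\eta$, define the smooth function
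$$\Phi(u)=\sum_{Q\in\mathcal Q}\log\det G(u+Q)-\theta^2|u|^2\qquad(u\in\mathcal E).$$
Since $G(u+Q)\preceq e^{2\|u\|_\infty}G(Q)$, we have
$$\Phi(u)\le\Phi(0)+CJ|u|-\theta^2|u|^2.$$
Thus $\Phi$ attains its maximum over $X$ at a point $u$ with $|u|\le CJ\theta^{-2}$.

Let $\mathcal L_u(v)=\partial_\zeta\partial_{\bar\zeta}\Phi(u+\zeta v)|_{\zeta=0}$ be the Levi form of $\Phi$. Take a nonconstant holomorphic disk $\gamma$ in $X$ with $\gamma(0)=u$. Write $\gamma'(\zeta)=\zeta^k\gamma_1(\zeta)$ with $\gamma_1(0)\ne0$, and put $v=\gamma_1(0)/|\gamma_1(0)|$. Then
$$\partial_\zeta\partial_{\bar\zeta}(\Phi\circ\gamma)=|\zeta|^{2k}\mathcal L_{\gamma(\zeta)}(\gamma_1(\zeta)).$$
If $\mathcal L_u(v)>0$, then $\Phi\circ\gamma$ is subharmonic and nonconstant near $0$, so it cannot have a maximum there. Hence $\mathcal L_u(v)\le0$.

It remains to compute this form, which is the standard curvature calculation for a holomorphic subbundle. Fix $Q\in\mathcal Q$. Let $\Pi$ be the orthogonal projection onto $e^QW$, and let $\nu_1,\dots,\nu_\kappa$ be an orthonormal basis of that space. Changing to this basis alters $\log\det G$ only by a constant.

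Let $Y(\zeta)$ be the matrix of $\Pi e^{\zeta v}$ on $e^QW$. It is holomorphic, and $Y(0)=I$. Let $Z$ be the restriction of $(I-\Pi)v$ to $e^QW$. The Gram matrix of the vectors $e^{\zeta v}\nu_j$ is $Y^*Y+|\zeta|^2Z^*Z+O(|\zeta|^3)$, so the logarithm of its determinant is
$$\log|\det Y(\zeta)|^2+|\zeta|^2\operatorname{tr}Z^*Z+O(|\zeta|^3).$$
The first term is harmonic near $0$, and $\operatorname{tr}Z^*Z\ge\delta(v,e^QW)^2$. Therefore $\mathcal L_u(v)\le0$ implies
$$\sum_{Q\in\mathcal Q}\delta(v,e^QW)^2\le\theta^2 .$$
Property (b) now follows from (6). ■

*Lemma 10:* For $W$ as in Lemma 9, there is a monic polynomial $R$ of degree at most $D$, with all its roots in $|w|<2$, such that
$$\|R\mu\|\le CA\eta\,\|\mu\|\qquad\text{for all }Q\in\mathcal B_A\text{ and }\mu\in e^QW. \tag{7}$$

*Proof:* Write $\|\nu\|_Q=\|e^Q\nu\|$. For $\nu\in W$, let $T_Q\nu$ be the orthogonal projection of $v\nu$ onto $W$ in this norm. The operator $T_Q$ on $W$ has norm at most $\|v\|_\infty\le C$ with respect to $\|\cdot\|_Q$, and
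$$\|v\nu-T_Q\nu\|_Q\le\eta\|\nu\|_Q. \tag{8}$$
By induction, $\|v^j\nu-T_Q^j\nu\|_Q\le C\eta\|\nu\|_Q$ for $j\le\kappa$. If $\chi_Q$ is the characteristic polynomial of $T_Q$, the Cayley–Hamilton theorem gives
$$\|\chi_Q(v)\nu\|_Q\le C\eta\|\nu\|_Q .$$

Suppose that $Q,Q'\in\mathcal B_A$ and $\|Q-Q'\|_\infty\le1$. The two norms differ by a factor of at most $e$. By (8), $T_Q-T_{Q'}$ has norm at most $(1+e^2)\eta$ with respect to $\|\cdot\|_Q$. So the coefficients of $\chi_Q-\chi_{Q'}$ have modulus at most $C\eta$. Joining $0$ to $Q$ in $\lceil A\rceil$ such steps bounds the coefficients of $\chi_Q-\chi_0$ by $CA\eta$. Consequently
$$\|\chi_0(v)\nu\|_Q\le CA\eta\|\nu\|_Q\qquad(Q\in\mathcal B_A,\ \nu\in W).$$

The polynomial $\chi_0(v)$ is a product of $\kappa$ factors $v-z$ with $z\in\mathbb C$. Each has $\|v-z\|_\infty\ge1$, because $v(0)=0$ and $|v|=1$. Write
$$v(w)-z=\gamma\prod_{|b|<2}(w-b)\prod_{|b|\ge2}(1-w/b).$$
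Then $|\gamma|\ge3^{-d}$, and each factor of the last product has modulus at least $1/2$ on the unit disk. Let $R$ collect all the factors $w-b$ with $|b|<2$. Then $\chi_0(v)=RU$ with $\|1/U\|_\infty\le C$, and (7) follows. ■

Given a nonconstant monic polynomial $R$ and a function $\phi$ holomorphic near its roots, let $[\phi]$ be the remainder of $\phi$ modulo $R$. This is the Hermite interpolant of degree less than $\deg R$.

*Lemma 11:* There is a number $A=C\epsilon_1^{-D-1}\geq 1$ with the following property. Let $R$ be any monic polynomial with $1\le\deg R\le D$ and all roots in $|w|<2$. Then there are a linear combination $g$ of $g_0,\dots,g_\kappa$, bounded by $1$ on $|w|\le3$, and a polynomial $\ell\in\mathcal B_A$ such that
$$[e^\ell]=[g],\qquad\|[e^{s\ell}]\|_\infty\le A\quad(-1\le s\le1).$$

*Proof:* Choose $\xi$ uniformly on the unit sphere of $\mathbb C^{\kappa+1}$. By Lemma 8, at any root $b$ of $R$ the probability that $|\sum\xi_kg_k(b)|<t\epsilon_1$ is at most $\kappa t^2$. There are at most $D$ roots. Hence some combination $g=\sum\xi_kg_k/\sqrt{\kappa+1}$ satisfies $|g(b)|\ge\epsilon_2:=c\epsilon_1$ at all of them. It is bounded by $1$ on $|w|\le3$, so $|g'|\le2$ on $|w|\le5/2$.

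Let $\Omega$ be the union of the disks of radius $\tau=\epsilon_2/8D$ about the roots of $R$. Each component of $\Omega$ lies within distance $2D\tau$ of a root $b$, so $|g-g(b)|\le|g(b)|/2$ on that component. Thus $g$ has a holomorphic logarithm on $\Omega$. Both $|\log g|$ and $|e^{s\log g}|$, for $-1\le s\le1$, are at most $C/\epsilon_1$ there.

Let $\Sigma$ be the boundary of the union of the concentric disks of radius $\tau/2$. On it, $|R|\ge(\tau/2)^D$. Hermite's formula
$$[\phi](w)=\frac1{2\pi i}\int_\Sigma\frac{\phi(\zeta)}{R(\zeta)}\,\frac{R(\zeta)-R(w)}{\zeta-w}\,d\zeta$$
gives $\|[\phi]\|_\infty\le C\epsilon_1^{-D}\sup_\Omega|\phi|$. Take $\ell=[\log g]$. Then $[e^{s\ell}]=[e^{s\log g}]$, and all the assertions follow. ■

The number $A$ does not depend on $R$, so it can be fixed before $R$ is constructed. We now prove Theorem 6.

*Proof:* Take $A$ from Lemma 11 and put $\eta=c_0A^{-4}$, where $c_0>0$ is a sufficiently small constant depending only on $\kappa$. Lemmas 9 and 10 give $u$, $W=e^uV$ and $R$. Since $CA\eta<1$, inequality (7) shows that $R$ is nonconstant. Take $g$ and $\ell$ from Lemma 11.

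Put $y_s=[e^{s\ell}]$. Then $y_0=1$ and $dy_s/ds=[\ell y_s]$, so
$$\ell y_s-\frac{dy_s}{ds}=q_sR,$$
where $q_s$ is the quotient of $\ell y_s$ by $R$. The degrees are bounded, and $R$ is monic with bounded coefficients. Hence $\|q_s\|_\infty\le CA^2$ for $|s|\le1$.

Fix $\nu\in W$. Set $\nu_s=e^{s\ell}\nu$ and $m=\max_{0\le s\le1}\|\nu_s\|$. For $s,t\in[0,1]$,
$$\frac d{ds}\big(y_{t-s}\nu_s\big)=q_{t-s}R\nu_s .$$
Since $s\ell\in\mathcal B_A$, inequality (7) applies along the whole path. Integration gives
$$\|\nu_t-y_{t-s}\nu_s\|\le CA^3\eta\,m. \tag{9}$$
Taking $s=1$ and maximizing over $t$ yields $m\le A\|\nu_1\|+CA^3\eta m$. Thus $m\le2A\|\nu_1\|$ when $c_0$ is small.

Next, $y_1-g=qR$ for a polynomial $q$. On $|w|=3$ we have $|R|\ge1$ and $|y_1-g|\le CA$, so $\|q\|_\infty\le CA$ by the maximum principle. Lemma 9(a) gives $\nu(g)=0$. By (7),
$$|\nu(y_1)|=|(R\nu)(q)|\le CA^2\eta\,m .$$
Combine this with (9) for $t=1$ and $s=0$, evaluated on the constant function $1$. For small $c_0$, we obtain
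$$|\nu_1(1)|\le CA^3\eta\,m\le CA^4\eta\,\|\nu_1\|\le\tfrac14\|\nu_1\| .$$

As $\nu$ ranges over $W$, the functional $\nu_1$ ranges over $e^{u+\ell}V$. So $\mu\mapsto\mu(1)$ has norm at most $1/4$ on this space. By the Hahn–Banach theorem and the reflexivity of $H$, there is $x\in H$ with $\|x\|_H\le1/4$ and $\mu(x)=\mu(1)$ for all $\mu\in e^{u+\ell}V$. Therefore
$$F=e^{u+\ell}(1-x)\in M .$$
On $|w|\le1/2$, the Cauchy–Schwarz inequality gives $|x(w)|<1/2$. Hence $F$ has no zeros there, and
$$\big|\log|F|\big|\le\|u\|_\infty+A+\log2\le CA^{2D+8}\le C\epsilon^{-\kappa(D+1)(2D+8)} .$$
This is the required estimate. ■
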